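# The Best Rate of Convergence from Polynomial to Exponential Utility under Moment Conditions on the Minimal Entropy Measure

Claude

*Autonomous unpublished manuscript*

## Introduction

An investor with initial wealth $x$ and utility $-e^{-v}$ chooses the terminal wealth

$$X^{exp}=x+H-\log Z,\qquad H=E(Z\log Z),$$

where $Z$ is the density of the minimal entropy martingale measure $Q$; see Delbaen et al (2002). It is common to replace the exponential function by a polynomial of degree $n$, so that only $n$ moments of the wealth matter. We ask how close such an investor can come to $X^{exp}$.

Niethammer (2005) studies two sequences of polynomials of even degree $n$. For $-(1-v/n)^n$ she proves $L^1$-convergence of the optimal terminal wealths under a reverse Hölder condition (Theorem 5.2.4 there). This builds on the convergence of optimal martingale measures, see Grandits and Rheinländer (2002), and is continued in Kohlmann and Niethammer (2007) and Bender and Niethammer (2008). She also notes that the partial sums of the exponential series approach the utility function faster. For these she obtains convergence only in complete markets, and without a rate (Theorem 3.2.7 there).

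Taylor approximations of expected utility are also discussed in Loistl (1976) and Garlappi and Skoulakis (2011). Nutz (2012) treats the passage from power to exponential utility. Xing (2017) derives rates under a uniform condition on the marginal utilities, which polynomials do not satisfy. To our knowledge, none of these works gives a lower bound for all polynomials of a given degree.

We determine the best possible exponent. We work with Niethammer's static problem without a contingent claim and measure the error in $L^2(Q)$. Let $q>1$ and $\alpha\ge0$, and consider all markets with a locally bounded price process and $EZ^r<\infty$ for $-\alpha<r<q$. Theorem 4.2.1 gives explicit constants $0<\kappa_T<\kappa$, depending only on $q$ and $\alpha$, with the following properties.

1. One sequence of concave polynomials, depending on $q$ and $\alpha$, has error at most $e^{-\kappa n+o(n)}$ in every such market, complete or not.
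2. In a complete Brownian market of this class, no polynomial utility has a better exponent, even if it is tuned to the market. The same holds for every payoff that is the cheapest one with its first $n$ moments. For $\alpha>0$ this market satisfies Niethammer's reverse Hölder assumption.
3. The partial sums have error at most $e^{-\kappa_Tn+o(n)}$ in every market of the class, and $\kappa_T$ is their exact exponent in the market of item 2.

For $q=2$ and $\alpha=0$ one finds $\kappa\approx0.395$ and $\kappa_T\approx0.139$. In the market of item 2, the error of $-(1-v/n)^n$ is at least of order $1/n$.

We reduce both bounds to a weighted approximation problem for $e^y$ on an interval of length proportional to $n$. Interpolating at points distributed by an equilibrium measure is a classical idea, see Saff and Totik (1997). Unweighted approximation of the exponential on long intervals is studied by Aggarwal and Alman (2022). Here the interval depends on the unknown rate, the utility has to be concave on the whole line, and the estimate has to survive the optimization in an incomplete market.

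Chapter 1 contains the tools and the market models. Chapter 2 reformulates the portfolio problem, and Chapter 3 solves the resulting approximation problem. Chapter 4 treats the partial sums and states the main theorem.

## Zusammenfassung

Wir bestimmen, wie schnell optimale Endvermögen für polynomiale Nutzenfunktionen vom Grad $n$ gegen das optimale Endvermögen bei exponentiellem Nutzen konvergieren können. Besitzt die Dichte des Entropie-minimalen Martingalmaßes $Q$ alle Momente mit Ordnung in $(-\alpha,q)$, so ist der Fehler in $L^2(Q)$ für geeignete Polynome höchstens $e^{-\kappa n+o(n)}$. In einem vollständigen Brownschen Markt dieser Klasse ist kein besserer Exponent möglich. Die Partialsummen der Exponentialreihe erreichen dort nur einen echt kleineren Exponenten.

# Chapter 1. Toolbox

We first collect some facts on polynomials and then describe the markets.

## 1.1 Definitions and Important Theorems

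Throughout, $n$ is even and tends to infinity, and $\|\cdot\|_r$ is the norm of $L^r(P)$. We fix $q>1$ and $\alpha\ge0$ and set

$$a=\frac{1-\alpha}2,\qquad b=\frac{1+q}2,\qquad w(y)=by^+-ay^-,$$

$$\phi(y)=w(y)-y=\frac{q-1}2\,y^++\frac{1+\alpha}2\,y^-,\qquad I(k)=\{t:\phi(t)\le k\}.$$

For $k>0$, the set $I(k)$ is a compact interval with $0$ in its interior. We write $[u_0,\dots,u_N]\exp$ for the divided difference of the exponential function. Nodes may be repeated.

**Lemma 1.1.1.** *Let $\Delta=[u_0,\dots,u_N]\exp$, let $\bar u$ be the mean of the nodes, and let $z>\max_i u_i$. Then:*

1. $\Delta\ge e^{\bar u}/N!$.
2. $\Delta\le e^z\big/\prod_{i=1}^N(z-u_i)$.
3. *If $\sum_{i=0}^N(z-u_i)^{-1}=1$, then $\Delta\ge e^{z-1}\big/\prod_{i=0}^N(z-u_i)$.*

*Proof.* By the Hermite–Genocchi formula, $\Delta$ is the integral of $\exp(\sum s_iu_i)$ over the standard simplex, of volume $1/N!$. Jensen's inequality gives item 1.

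The same formula shows that $\Delta$ is the value at $1$ of the convolution of the functions $e^{u_it}1_{\{t>0\}}$. Hence

$$\Delta=\frac{e^zf(1)}{\prod_{i=0}^N(z-u_i)},$$

where $f$ is the density of a sum of independent exponential variables with rates $z-u_i$. Since $f\le z-u_0$, item 2 follows.

In item 3, $f$ is log-concave with mean $1$. Jensen's inequality gives $\log f(1)\ge\int f\log f$. The right side is at least $-1$, because $\int f\log(f/e^{-t})\,dt\ge0$. □

**Corollary 1.1.2.** *Let $p$ be the Hermite interpolant of $\exp$ at the zeros of a monic polynomial $\Omega$ whose zeros are all real.*

1. *If $z$ exceeds $y$ and all nodes, then $|e^y-p(y)|\le e^z|\Omega(y)|/\Omega(z)$.*
2. *If $\Omega(y)=(y-u)\Omega_1(y)^2$, where $u$ is the largest node, then $p>0$ on $\mathbb R$ and $p\le\exp$ on $[u,\infty)$.*

*Proof.* We have $e^y-p(y)=\Omega(y)\,[y,\text{nodes}]\exp$, and the last factor is positive. Item 1 follows from Lemma 1.1.1.2. In item 2 we obtain $p\ge\exp$ on $(-\infty,u]$ and $p\le\exp$ on $[u,\infty)$. On $[u,\infty)$, all terms in Newton's formula for $p$ are nonnegative and the first is positive. □

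**Lemma 1.1.3.** *Let $\ell$ be a convex polynomial of degree $n$, and let $\gamma$ be the leading coefficient of $\ell''$. Then $B(u,v):=\ell(u)-\ell(v)-\ell'(v)(u-v)$ satisfies*

$$B(u,v)\ge\frac{(u-v)^2}{64n^4}\max\Big\{\ell''(v),\ \gamma\Big(\frac{|u-v|}4\Big)^{n-2}\Big\}.$$

*Proof.* We have $B=(u-v)^2\int_0^1(1-s)f(s)\,ds$ with $f(s)=\ell''(v+s(u-v))\ge0$. Let $f^*$ be the maximum of $f$ on $[0,1]$. By the Markov inequality for polynomials, $|f'|\le2n^2f^*$. So $f\ge f^*/2$ on an interval of length $1/(4n^2)$, and the integral is at least $f^*/(64n^4)$.

Clearly $f^*\ge\ell''(v)$. The second bound on $f^*$ is Chebyshev's bound for the maximum of a monic polynomial on an interval. □

## 1.2 Market Models

### 1.2.1 General Semimartingale Models

The discounted prices form a locally bounded semimartingale $S$ on $[0,T]$. Let $\mathcal M$ be the convex set of densities of absolutely continuous local martingale measures. We assume that some equivalent element has finite entropy. By Frittelli (2000), there is then a unique $Z\in\mathcal M$ minimizing $E(Z\log Z)$, and $Z>0$. We define $Q$, $H$ and $X^{exp}$ as in the introduction. The market is *complete* if $\mathcal M=\{Z\}$.

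**Definition 1.2.1.** A market belongs to the class $\mathcal C(q,\alpha)$ if $EZ^r<\infty$ for all $r\in(-\alpha,q)$. It is *extremal* in this class if, in addition, it is complete and $\log Z$ has a $P$-density which, for every $\eta>0$, is bounded below by a positive multiple of $\exp(-qy^+-\alpha y^--\eta|y|)$.

**Remark 1.2.1.** Assumption 1.2.4 in Niethammer (2005) asks that all local martingales be continuous and that some equivalent martingale measure satisfy a reverse Hölder inequality. The density process of $Q$ is then the stochastic exponential of a BMO martingale, see Grandits and Rheinländer (2002). By Kazamaki (1994), Chapters 2 and 3, such a market lies in $\mathcal C(q,\alpha)$ for some $q>1$ and $\alpha>0$.

### 1.2.2 Brownian Market Models

Let the filtration be generated by one Brownian motion $W$. A strictly positive martingale with initial value $1$ has the form $\mathcal E(-\int\lambda\,dW)$. By martingale representation, its terminal value is the only element of $\mathcal M$ for $dS=\lambda\,dt+dW$. So it suffices to construct the density process.

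**Example 1.2.1.** *Extremal markets exist for all $q>1$ and $\alpha\ge0$. For $\alpha>0$ there is one that satisfies Assumption 1.2.4 of Niethammer (2005).*

For $\alpha=0$, choose $Z$ as a function of $W_T$ such that $\log Z$ has, up to a shift that makes $EZ=1$, a density proportional to $(1+|y|)^{-2}e^{-qy^+}$.

For $\alpha>0$, put $\theta_1=1-1/q$ and $\theta_2=1+1/\alpha$. The process $N=\mathcal E(\int(T-t)^{-1}dW)$ is a geometric Brownian motion whose clock runs to infinity as $t\uparrow T$. We run $N$ until it leaves $(1/\theta_2,1/\theta_1)$.

- If it leaves at the top, we stop it when it falls to $\theta_1$ times its running maximum.
- If it leaves at the bottom, we stop it when it rises to $\theta_2$ times its running minimum.

Let $(Z_t)$ be the stopped process and $Z=Z_T$. By the drawdown formula of Lehoczky (1977), the running maximum is stopped at level $m$ with hazard $dm/((1-\theta_1)m)$, and the running minimum with hazard $|dm|/((\theta_2-1)m)$. Hence

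$$P(Z>z\mid\text{top})=z^{-q}\quad(z\ge1),\qquad P(Z<z\mid\text{bottom})=z^{\alpha}\quad(z\le1).$$

The conditional means are $1/\theta_1$ and $1/\theta_2$. So $EZ=1$, $(Z_t)$ is a martingale, and the market is extremal.

Now let $\nu$ be a stopping time. Before the first exit we have $Z_\nu\ge1/\theta_2$. In the lower branch we have $Z\le\theta_2Z_\nu$. In the upper branch, $Z/Z_\nu$ is at most the ratio of the final maximum to the current one. In each case, given $\mathcal F_\nu$, the ratio $Z/Z_\nu$ is stochastically dominated by $\theta_2$ times a variable with tail $z^{-q}$. This gives the reverse Hölder inequality for every exponent in $(1,q)$. ■

# Chapter 2. Problem Formulation and its Reformulation

Section 2.1 poses the polynomial problems. Section 2.2 turns upper and lower bounds for their solutions into statements about the approximation of $e^y$.

## 2.1 Static Problem

Fix $x\in\mathbb R$ and a market in $\mathcal C(q,\alpha)$. Take $n$ so large that $n/(n-2)<q$. For a polynomial $U$ of degree at most $n$, we consider problem (3.15) of Niethammer (2005):

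$$\max\Big\{EU(X):\ X\in L^n(P),\ E(Z'X)\le x\ \text{ for all }Z'\in\mathcal M\cap L^{n/(n-1)}(P)\Big\}.\tag{2.1}$$

If $U$ is concave of degree $n$, the functional is continuous, strictly concave and coercive on $L^n(P)$. The constraint set is closed and convex. So there is a unique solution $X_n$.

It is convenient to work with losses:

$$Y=-X^{exp},\qquad Y_n=-X_n,\qquad \ell(y)=-U(-y).$$

Note that $e^Y$ is a constant multiple of $Z$. The next lemma is a case of the projection inequality of Csiszár (1975).

**Lemma 2.1.1.** *For every constant $y_-$, the payoff $-(Y\vee y_-)$ is feasible in (2.1).*

*Proof.* It lies in $L^n(P)$, since $Y^+$ has an exponential moment. Let $Z'$ be as in (2.1) and $f(z)=z\log z$. The quotients $(f(Z+\varepsilon(Z'-Z))-f(Z))/\varepsilon$ are integrable and have nonnegative expectation. As $\varepsilon\downarrow0$ they decrease to $(Z'-Z)(1+\log Z)$. By monotone convergence, $E(Z'\log Z)\ge H$, that is, $E(Z'Y)\ge-x$. □

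Our lower bound applies to a larger set than the solutions of (2.1).

**Definition 2.1.1.** In a complete market, $X\in L^n(P)$ is an *$n$-moment solution* if $Z,1,X,\dots,X^{n-1}$ are linearly dependent random variables.

**Lemma 2.1.2.** *In a complete market, $X$ is an $n$-moment solution in each of the following cases:*

1. *$X$ solves (2.1) for a nonconstant polynomial $U$ of degree at most $n$, concave or not.*
2. *Under the constraint in (2.1), $X$ maximizes a $C^1$ function of $(EX,\dots,EX^n)$ whose gradient does not vanish at the optimum.*
3. *$X$ is a cheapest element of $L^n(P)$ with its first $n$ moments.*

*Proof.* Suppose the variables are linearly independent. Then the map

$$L^\infty\ni h\mapsto\big(E(Z(X+h)),\,E(X+h),\dots,E(X+h)^n\big)\in\mathbb R^{n+1}$$

is $C^1$ and has a surjective derivative at $0$. Its image therefore contains a neighbourhood of its value at $0$. We can then keep the price and move the moments in any direction, or keep the moments and lower the price. This excludes all three cases. □

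## 2.2 Reformulation as an Approximation Problem

### 2.2.1 Upper Bounds: Incomplete Case

**Proposition 2.2.1.** *Let $k>0$, and let $\ell_n$ be convex polynomials of degree $n$ such that:*

- (a) *the leading coefficient of $\ell_n''$ is at least $(Cn)^{-n}$ for some constant $C$;*
- (b) *$|\ell_n^{(j)}(y)-e^y|\le e^{w(y)-kn+o(n)}$ for $j=1,2$, uniformly in $y\in nI(k)$;*
- (c) *$\ell_n'(y)\le e^{y+o(n)}$, uniformly in $y\ge0$.*

*Then, in every market of $\mathcal C(q,\alpha)$, the solutions of (2.1) for $U(v)=-\ell_n(-v)$ satisfy*

$$\|X_n-X^{exp}\|_{L^2(Q)}\le e^{-kn+o(n)}.$$

*Proof.* Fix $0<k'<k$ and write $nI(k')=[y_-,y_+]$. Put

$$\ell=\ell_n,\qquad\tilde Y=Y\vee y_-,\qquad D=Y_n-\tilde Y,\qquad A=\{y_-\le Y\le y_+\}.$$

*Step 1: Tails.* We have $(q-1)y_+=(1+\alpha)|y_-|=2k'n$. Estimating the tails of $Y$ by moments of $Z$ of orders close to $q$ and $-\alpha$ gives

$$\Theta:=\|e^{\tilde Y}1_{A^c}\|_{n/(n-2)}\le e^{-2k'n+o(n)}.$$

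For $\alpha=0$ we simply use $P(Y<y_-)\le1$. Since $v^je^{-v}\le1$ for $v\ge0$ and $j=1,2$, we also have

$$E\big(e^Y(\tilde Y-Y)^j\big)\le\Theta,\qquad j=1,2.\tag{2.2}$$

For large $n$, (b) shows that $\ell'(y)$ and $\ell''(y)$ lie between $e^y/2$ and $3e^y/2$ on $[y_-,y_+]$. Together with (c) and the monotonicity of $\ell'$, this gives

$$|e^Y-\ell'(\tilde Y)|\le e^{\tilde Y+o(n)}.\tag{2.3}$$

*Step 2: Comparison.* By Lemma 2.1.1 and optimality,

$$0\ge E\ell(Y_n)-E\ell(\tilde Y)=EB(Y_n,\tilde Y)+E(\ell'(\tilde Y)D).$$

The budget constraint for $Z$ gives $E(e^YY_n)\ge E(e^YY)$. By (2.2), $E(e^YD)\ge-\Theta$. Hence

$$EB(Y_n,\tilde Y)\le E\big(|e^Y-\ell'(\tilde Y)|\,|D|\big)+\Theta.\tag{2.4}$$

*Step 3: An a priori bound.* By (a) and Lemma 1.1.3, $B(Y_n,\tilde Y)\ge(|D|/(C_1n))^n$ for a constant $C_1$. The norms $\|e^{\tilde Y}\|_{n/(n-1)}$ are bounded. So (2.3), (2.4) and Hölder's inequality give

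$$\big(\|D\|_n/(C_1n)\big)^n\le e^{o(n)}(1+\|D\|_n).$$

It follows that

$$\|D\|_n=O(n).\tag{2.5}$$

*Step 4: The estimate.* Let $N=E(e^YD^2;A)$. On $A$, Lemma 1.1.3 gives $B(Y_n,\tilde Y)\ge e^YD^2/(128n^4)$. In (2.4) we use Cauchy–Schwarz and (b) on $A$, and Hölder with (2.3) and (2.5) on $A^c$:

$$\frac N{128n^4}\le N^{1/2}\,e^{-kn+o(n)}\,E\big(e^{Y+2\phi(Y)};A\big)^{1/2}+e^{o(n)}\Theta.$$

The moment condition gives $Ee^{Y+\theta\phi(Y)}<\infty$ for every $0<\theta<2$. As $\phi(Y)\le kn$ on $A$, the expectation on the right is at most $e^{o(n)}$. Thus $N\le e^{-2k'n+o(n)}$.

Finally, $E(e^YD^2;A^c)\le\Theta\|D\|_n^2$. With (2.2) we obtain $E(e^Y(Y_n-Y)^2)\le e^{-2k'n+o(n)}$. Let $k'\uparrow k$. □

### 2.2.2 Lower Bounds: Complete Case

For the lower bounds we use the smaller, truncated distance

$$d_1(X)=\big\|\,|X-X^{exp}|\wedge1\,\big\|_{L^2(Q)}.$$

If $X_n$ is an $n$-moment solution and $Y_n=-X_n$, then

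$$p_n(Y_n)=\lambda_ne^Y\quad\text{a.s.},\tag{2.6}$$

where $p_n$ is a polynomial of degree less than $n$, $\lambda_n\in\mathbb R$, and $(p_n,\lambda_n)\ne(0,0)$.

**Proposition 2.2.2.** *In an extremal market, let $k,\gamma>0$. Suppose that (2.6) and $d_1(X_n)\le e^{-(k+\gamma)n}$ hold along a subsequence. For large $n$ in this subsequence, $\lambda_n\ne0$, and for every $t\in I(k)$ there is a point $u$ with*

$$|u-nt|\le2n^{-2},\qquad\Big|\frac{p_n(u)}{\lambda_n}-e^u\Big|\le2e^{n(w(t)-k-\gamma/2)}.$$

*Proof.* For every $\eta>0$, the $Q$-density of $Y$ is at least a positive multiple of $e^{-2\phi(y)-\eta|y|}$. Hence, uniformly in $t\in I(k)$,

$$Q(|Y-nt|\le n^{-2})\ge e^{-2n\phi(t)-o(n)}.$$

On a subset of this event with positive probability, $(Y_n-Y)^2\wedge1$ does not exceed its conditional mean given the event. For large $n$ we therefore have, on that subset,

$$|Y_n-Y|\le e^{n(\phi(t)-k-\gamma/2)}\le e^{-\gamma n/2}.$$

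Choose a point of the subset where (2.6) holds, and let $u$ and $y$ be the values of $Y_n$ and $Y$ there. Then $|u-nt|\le2n^{-2}$, $p_n(u)=\lambda_ne^y$, and $|e^y-e^u|\le2e^{nt}|y-u|$.

If $\lambda_n=0$, then $n$ equally spaced values of $t$ give $n$ distinct zeros of $p_n$. So $p_n=0$, which is excluded. Dividing by $\lambda_n$ finishes the proof. □

# Chapter 3. Solution of the Approximation Problem

We define $\kappa$ and construct a measure that determines the nodes. The same measure then yields the optimal polynomials and the lower bound.

## 3.1 The Exponent and the Equilibrium Measure

Let $\beta=(q+\alpha)/\pi$, so that $a+\beta\pi/2=b$, and let $\tau_0=\tan(a^-/\beta)$. For $\tau>0$ with $\tau\ge\tau_0$, put

$$c=a+\beta\arctan\tau\ge0,\qquad M=\beta\tau+c(1+\tau^2),\qquad\Gamma(\zeta)=a+\beta\arctan\frac\tau\zeta-c\zeta.$$

The function $\Gamma$ is strictly decreasing on $(0,\infty)$, with $\Gamma(0+)=b>1$ and $\Gamma(1)=0$. So there is a unique $s\in(0,1)$ with $\Gamma(s)=1$. Set

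$$\Psi=M\operatorname{artanh}s-cs=\int_0^s\frac{\beta\tau+c(\tau^2+\zeta^2)}{1-\zeta^2}\,d\zeta.$$

For $0<\zeta<1$ we have

$$\partial_\tau\Gamma(\zeta)=\beta\zeta\big((\zeta^2+\tau^2)^{-1}-(1+\tau^2)^{-1}\big)>0.$$

Hence $s$ increases with $\tau$, and $\Psi$ is continuous, strictly increasing and unbounded. If $\tau_0=0$, then $\Psi\to0$ as $\tau\downarrow0$, because $\arctan(\tau/s)\ge(1-a)/\beta$ forces $s\to0$.

**Definition 3.1.1.** From now on, $\tau$ is the smallest of these values for which $\Psi\ge1-a$. We set

$$\kappa=\kappa(q,\alpha)=\frac{2\Psi}M,\qquad L=\frac2M,\qquad R=\tau^2L.$$

Thus $\Psi=1-a$, or else $\tau=\tau_0>0$ and $c=0$.

**Lemma 3.1.1.** *There is a probability measure $\mu$ on $[-L,R]$ with $\mu(J)\le C|J|^{1/2}$ for all intervals $J$, whose potential $g(z)=\int\log|z-t|\,\mu(dt)$ is continuous on $\mathbb C$. Moreover, there are constants $F$ and $z_*>R$ such that:*

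1. *$g=w+F$ on $[-L,R]$, and $g\le w+F$ on $I(\kappa)$.*
2. *$g'$ is strictly decreasing on $(R,\infty)$, $g'(z_*)=1$, and $g(z_*)-z_*=\kappa+F$.*
3. *$[-L,R]\subset I(\kappa)\subset(-\infty,z_*)$.*

*Proof.* On $\mathbb C\setminus[-L,R]$ define, with principal branches,

$$\zeta(z)=\sqrt{\frac{z-R}{z+L}},\qquad G(z)=\Gamma(\zeta(z)).$$

The function $\zeta$ has positive real part and maps the upper half-plane into the first quadrant. So $G$ is holomorphic, is real on $\mathbb R\setminus[-L,R]$, and has negative imaginary part in the upper half-plane.

At infinity, $\zeta(z)=1-(R+L)/(2z)+O(z^{-2})$. Since $\Gamma'(1)=-M/(1+\tau^2)$, we get $G(z)\sim LM/(2z)=1/z$. By the Nevanlinna representation, $G(z)=\int(z-t)^{-1}\mu(dt)$ for a probability measure $\mu$ on $[-L,R]$.

Let $t\in(-L,R)\setminus\{0\}$ and $\sigma=\sqrt{(R-t)/(t+L)}$. Then $\zeta(t+i0)=i\sigma$, and $\sigma<\tau$ exactly when $t>0$. Therefore

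$$\operatorname{Re}G(t+i0)=w'(t),\qquad-\operatorname{Im}G(t+i0)=c\sigma+\frac\beta2\log\frac{\sigma+\tau}{|\sigma-\tau|}.$$

There are no atoms at $-L$, $0$ or $R$, since $(z-t)G(z)\to0$ at these points. So $\mu$ has a positive density bounded by $C(|t+L|^{-1/2}+|t|^{-1/2})$. This gives the bound on $\mu(J)$ and the continuity of $g$. The formula for the real part shows that $g-w$ equals a constant $F$ on $[-L,R]$.

On $(R,\infty)$, $g'=G$ decreases strictly from $b$ to $0$. Hence $g<w+F$ there. Define $z_*$ by $\zeta(z_*)=s$, so that $G(z_*)=1$. We integrate by parts and substitute $z=L(\tau^2+\zeta^2)/(1-\zeta^2)$:

$$\begin{aligned}g(z_*)-z_*-F&=\int_R^{z_*}G\,dz-z_*+bR=-\int_R^{z_*}z\,dG(z)\\&=\int_0^s\frac{L(\tau^2+\zeta^2)}{1-\zeta^2}\Big(\frac{\beta\tau}{\tau^2+\zeta^2}+c\Big)d\zeta=L\Psi=\kappa.\end{aligned}$$

This proves item 2. In particular, $z_*$ maximizes $g(z)-z$ on $[R,\infty)$. It follows that $\phi(R)\le\kappa<\phi(z_*)$. Also $\phi(-L)=(1-a)L\le\kappa$. This is item 3.

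It remains to check $g\le w+F$ on the part of $I(\kappa)$ to the left of $-L$. If $\Psi=1-a$, this part is empty. Otherwise $c=0$, so $g'=G>a=w'$ on $(-\infty,-L)$, and the inequality follows. □

**Lemma 3.1.2.** *For each $n$, take $n+O(1)$ points $v_i$ at distance $o(1)$ from $[-L,R]$, such that $\frac1n\sum_i\delta_{v_i}\to\mu$ weakly. Then:*

1. *$\frac1n\sum_i\log|t-v_i|\le g(t)+o(1)$ uniformly on compact sets. The left side converges to $g(t)$ locally uniformly on $(R,\infty)$.*
2. *If $|v_i-v_j|\ge c_0((i-j)/n)^2$ for some $c_0>0$, then $\frac1n\sum_{j\ne i}\log|v_i-v_j|\ge g(v_i)-o(1)$, uniformly in $i$.*

*Proof.* Replace $\log|t|$ by $\log(|t|\vee\delta)$. By equicontinuity, the modified sums converge locally uniformly to the modified potential $g_\delta$. By Dini's theorem, $g_\delta\downarrow g$ locally uniformly as $\delta\downarrow0$. This proves item 1.

In item 2, the modification increases the sum by at most

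$$\frac2n\sum_{j\ge1}\log^+\frac{\delta n^2}{c_0j^2}\le4\sqrt{\delta/c_0}.$$

The omitted term $j=i$ contributes $\frac1n\log\delta$. Let $n\to\infty$ and then $\delta\downarrow0$. □

## 3.2 The Optimal Polynomials

Let $t_i$ be the $(2i/n)$-quantile of $\mu$, and let $p$ be the Hermite interpolant of $\exp$ at the zeros of

$$\Omega(y)=(y-nR)\prod_{i=1}^{n/2-1}(y-nt_i)^2.$$

Let $y_0$ be a minimum point of $w$ on $nI(\kappa)$. Define $\ell_n^*$ and $U_n^*$ by

$$\ell_n^*(0)=1,\qquad(\ell_n^*)'(y)=e^{y_0}+\int_{y_0}^yp(v)\,dv,\qquad U_n^*(v)=-\ell_n^*(-v).$$

The double nodes are what makes $U_n^*$ concave on the whole line.

**Proposition 3.2.1.** *The polynomials $\ell_n^*$ satisfy the hypotheses of Proposition 2.2.1 with $k=\kappa$.*

*Proof.* By Corollary 1.1.2.2, $(\ell_n^*)''=p>0$. The leading coefficient of $p$ is the divided difference at all $n-1$ nodes. By Lemma 1.1.1.1 it is at least $e^{-nL}/(n-2)!$, which gives (a).

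For $t\in I(\kappa)$ we have $t<z_*$, so we may apply Corollary 1.1.2.1 with $z=nz_*$. Lemmas 3.1.2 and 3.1.1 give

$$|p(nt)-e^{nt}|\le e^{n(z_*-g(z_*)+g(t))+o(n)}\le e^{n(w(t)-\kappa)+o(n)}.$$

This is (b) for $j=2$. For $y\in nI(\kappa)$, the convex function $w$ is at most $w(y)$ between $y_0$ and $y$. Integration costs only a factor $O(n)$, and (b) follows for $j=1$.

By (b), $p(v)\le e^{v+o(n)}$ on $[0,nR]$ and $(\ell_n^*)'(0)\le2$ for large $n$. By Corollary 1.1.2.2, $p(v)\le e^v$ for $v\ge nR$. Integrating from $0$ gives (c). □

## 3.3 The Lower Bound

**Proposition 3.3.1.** *In an extremal market, every sequence of $n$-moment solutions satisfies $d_1(X_n)\ge e^{-\kappa n-o(n)}$.*

*Proof.* Otherwise there is a $\gamma>0$ such that $d_1(X_n)\le e^{-(\kappa+\gamma)n}$ along a subsequence.

For $i=0,\dots,n$, let $t_i$ now be the $(i/n)$-quantile of $\mu$. These points lie in $I(\kappa)$. Let $u_i=nv_i$ be the corresponding points from Proposition 2.2.2 with $k=\kappa$.

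The bound $\mu(J)\le C|J|^{1/2}$ gives $|t_i-t_j|\ge C^{-2}((i-j)/n)^2$. Since $|v_i-t_i|\le2n^{-3}$, Lemma 3.1.2.2 applies to the $v_i$. With $g(t_i)=w(t_i)+F$, it yields

$$\prod_{j\ne i}|u_i-u_j|\ge n^ne^{n(w(t_i)+F)-o(n)}.$$

A divided difference of order $n$ annihilates $p_n$. Hence

$$[u_0,\dots,u_n]\exp=\sum_{i=0}^n\frac{e^{u_i}-p_n(u_i)/\lambda_n}{\prod_{j\ne i}(u_i-u_j)}\le n^{-n}e^{-n(\kappa+F+\gamma/2)+o(n)}.\tag{3.1}$$

On the other hand, let $z_n>\max_iv_i$ solve $\frac1n\sum_i(z_n-v_i)^{-1}=1$. Weak convergence and Lemma 3.1.1.2 give $z_n\to z_*$. By Lemma 1.1.1.3 with $z=nz_n$, and by Lemma 3.1.2.1,

$$[u_0,\dots,u_n]\exp\ge n^{-n}e^{n(z_*-g(z_*))-o(n)}=n^{-n}e^{-n(\kappa+F)-o(n)}.$$

This contradicts (3.1). □

# Chapter 4. Convergence to the Exponential Problem

We now treat the partial sums, collect the results, and evaluate the exponents in some cases.

## 4.1 Partial Sums of the Exponential Utility Function

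Let $T_n(y)=\sum_{j=0}^ny^j/j!$. The utility function in Theorem 3.2.7 of Niethammer (2005) is $-T_n(-v)$. Let $\rho=0.2784\ldots$ solve $1+\rho+\log\rho=0$. This constant is familiar from the work of Szegő (1924) on the zeros of $T_n$. Define

$$\kappa_T=\min\Big\{\log\frac{1+q}2,\ \kappa_-\Big\},\qquad\kappa_-=\begin{cases}\dfrac{(1+\alpha)\rho}2,&\alpha\le1+2/\rho,\\[2mm]\log\dfrac{\alpha-1}2,&\alpha>1+2/\rho.\end{cases}$$

**Lemma 4.1.1.** *We have $I(\kappa_T)\subset(-\infty,1)$ and*

$$\max_{t\in I(\kappa_T)}\big(1+\log|t|-w(t)\big)=-\kappa_T.\tag{4.1}$$

*Proof.* The right end of $I(\kappa_T)$ is at most $\log b/(b-1)<1$. Write $h(t)=1+\log|t|-w(t)$.

- On $t>0$, the maximum of $h$ is $-\log b$, attained at $1/b$. This point lies in $I(\log b)$, since $1-1/b\le\log b$.
- If $-a\le1/\rho$, the left end of $I(\kappa_-)$ is $-\rho$. The maximum of $h$ on $[-\rho,0)$ is $h(-\rho)=-(1-a)\rho=-\kappa_-$.
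- If $-a>1/\rho$, the maximum of $h$ on $t<0$ is $-\log|a|=-\kappa_-$, attained at $1/a$. This point lies in $I(\kappa_-)$, since $1+1/|a|\le1+\rho\le\log|a|$.

Taking the smaller of $\log b$ and $\kappa_-$ gives (4.1). □

**Proposition 4.1.2.** *Let $X_n$ solve (2.1) for $U(v)=-T_n(-v)$.*

1. *In every market of $\mathcal C(q,\alpha)$, $\|X_n-X^{exp}\|_{L^2(Q)}\le e^{-\kappa_Tn+o(n)}$.*
2. *In every extremal market, $d_1(X_n)\ge e^{-\kappa_Tn-o(n)}$.*
3. *$\kappa_T<\kappa$.*

*Proof.* (item 1) We check Proposition 2.2.1 for $\ell_n=T_n$. Convexity is Corollary 1.1.2.2 with all nodes at $0$. Conditions (a) and (c) are immediate. For $t<1$ and $N\in\{n-1,n\}$, Corollary 1.1.2.1 with $z=n$ gives

$$|e^{nt}-T_{N-1}(nt)|\le e^n|t|^N.$$

Now (b) follows from (4.1).

(item 2) The first order condition is (2.6) with $p_n=T_{n-1}$. Suppose that $d_1(X_n)\le e^{-(\kappa_T+\gamma)n}$ along a subsequence.

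Apply Proposition 2.2.2 at $t=0$. For $|u|\le2n^{-2}$, the difference $T_{n-1}(u)-e^u$ is superexponentially small. Hence $\lambda_n=1+O(e^{-(\kappa_T+\gamma/2)n})$.

Next apply it at a point $t$ where the maximum in (4.1) is attained. Since $t\le w(t)$, we obtain $u=nt+O(n^{-2})$ with

$$|T_{n-1}(u)-e^u|=O\big(e^{n(w(t)-\kappa_T-\gamma/2)}\big).$$

But Lemma 1.1.1.1 and Stirling's formula give

$$|T_{n-1}(u)-e^u|\ge\frac{|u|^n}{n!}\,e^{u/(n+1)}=e^{n(1+\log|t|)+o(n)}=e^{n(w(t)-\kappa_T)+o(n)}.$$

This is a contradiction.

(item 3) Suppose $\kappa\le\kappa_T$. Then $[-L,R]\subset I(\kappa_T)$, and in particular $R<1$.

The function $\log|z|-g(z)$ is upper semicontinuous. Outside $[-L,R]$, including at infinity, it is harmonic, and it is not constant. By (4.1) and Lemma 3.1.1.1, it is at most $-1-\kappa_T-F$ on $[-L,R]$. The strict maximum principle at $z=1$ gives

$$\kappa_T<g(1)-1-F\le g(z_*)-z_*-F=\kappa.$$

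This contradicts the assumption. □

## 4.2 The Best Rate of Convergence

Example 1.2.1 and Propositions 2.2.1, 3.2.1, 3.3.1 and 4.1.2 together prove our main result.

**Theorem 4.2.1.** *Let $q>1$, $\alpha\ge0$ and $x\in\mathbb R$, and let $n\to\infty$ through the even integers.*

1. *The strictly concave polynomials $U_n^*$ depend only on $n$, $q$ and $\alpha$. In every market of $\mathcal C(q,\alpha)$, the corresponding solutions of (2.1) satisfy*
$$\limsup_n\frac1n\log\|X_n-X^{exp}\|_{L^2(Q)}\le-\kappa(q,\alpha).$$
2. *In every extremal market of $\mathcal C(q,\alpha)$, every sequence of $n$-moment solutions satisfies*
$$\liminf_n\frac1n\log\big\|\,|X_n-X^{exp}|\wedge1\,\big\|_{L^2(Q)}\ge-\kappa(q,\alpha).$$
*This includes the solutions of (2.1) for arbitrary nonconstant polynomials of degree at most $n$. Extremal Brownian markets exist, and for $\alpha>0$ one of them satisfies Assumption 1.2.4 of Niethammer (2005).*
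3. *For the partial sums $-T_n(-v)$, item 1 holds with $\kappa_T$ in place of $\kappa$. In every extremal market the limit exists and equals $-\kappa_T$. Moreover, $0<\kappa_T<\kappa$.*

The next corollary returns to the modes of convergence in Niethammer (2005). In particular, it extends her result on partial sums to the incomplete markets of $\mathcal C(q,\alpha)$.

**Corollary 4.2.2.** *In every market of $\mathcal C(q,\alpha)$, the solutions for $U_n^*$ and for the partial sums converge to $X^{exp}$ almost surely. If $\alpha>0$, they converge geometrically fast in $L^1(P)$. In an extremal market, no sequence of $n$-moment solutions converges faster than geometrically in $L^1(P)$.*

*Proof.* Write $\Delta_n=X_n-X^{exp}$. Almost sure convergence follows from the Borel–Cantelli lemma and $Q\sim P$.

If $\alpha>0$, then $Y\in L^2(P)$, so $\|\Delta_n\|_2=O(n)$ by (2.5). With $k=\kappa$ or $k=\kappa_T$,

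$$E|\Delta_n|\le e^{kn/2}\|\Delta_n\|_{L^2(Q)}+\|\Delta_n\|_2\,P(Z<e^{-kn})^{1/2}.$$

Both terms decay geometrically.

For the last assertion, let $1<r<q$. Hölder's inequality gives $d_1(X_n)^2\le\|Z\|_r(E|\Delta_n|)^{1-1/r}$. Now apply Theorem 4.2.1.2. □

**Remark 4.2.1.** (Loss of utility) We have $e^v-1-v\ge e^{-1}(v^2\wedge1)$. So every $X$ with $E_QX\le x$ satisfies

$$\frac{Ee^{-X}}{Ee^{-X^{exp}}}=E_Qe^{X^{exp}-X}\ge1+e^{-1}d_1(X)^2.$$

In an extremal market, an exponential investor who holds an affordable $n$-moment solution therefore loses at least $e^{-2\kappa n-o(n)}$ in certainty equivalent.

**Remark 4.2.2.** (The sequence $-(1-v/n)^n$) Consider a complete market of $\mathcal C(q,\alpha)$ and put $V=\log Z-H$. For $n>x$, formula (5.7) of Niethammer (2005) reads

$$X_n=n-(n-x)\,\frac{e^{V/(n-1)}}{E_Qe^{V/(n-1)}}.$$

Expanding in $1/(n-1)$ and using $E_QV=0$ gives

$$n(X_n-X^{exp})\to-(1-x)V-\tfrac12(V^2-E_QV^2)\quad\text{a.s.}$$

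By Fatou's lemma, the $L^2(Q)$-error is at least of order $1/n$, unless $Z$ takes at most two values.

**Example 4.2.1.** (Light left tails) Let $\alpha>1$ and

$$\bar\kappa=\log\frac{\sin(\pi q/(q+\alpha))}{\sin(\pi/(q+\alpha))}.$$

At $\tau=\tau_0$ we have $c=0$, $M=\beta\tau_0$ and $s=\tan(-a/\beta)/\tan((1-a)/\beta)$. The addition theorem gives $2\operatorname{artanh}s=\bar\kappa$. Hence $\kappa=\bar\kappa$ whenever

$$\frac{q+\alpha}\pi\,\tan\Big(\frac{\pi(\alpha-1)}{2(q+\alpha)}\Big)\,\bar\kappa\ge1+\alpha.$$

For fixed $q$, the left side grows like $\alpha^2$, so the condition holds for large $\alpha$. As $\alpha\to\infty$, we get $\kappa\to\log q$ and $\kappa_T\to\log\frac{1+q}2$. ■

**Example 4.2.2.** (No negative moments) Let $\alpha=0$. Then $\Psi=1/2$ and $\kappa=1/M$. For $q=2$, a numerical solution gives $\tau\approx0.967$, $s\approx0.307$ and $\kappa\approx0.395$, whereas $\kappa_T=\rho/2\approx0.139$.

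For $q\to\infty$, put $\tau=\theta/\beta$ with $\theta$ fixed. In the limit,

$$\theta=\frac s{2(1-s)},\qquad M=\frac{1+s}{2(1-s)},\qquad\Psi=\frac{(1+s)\operatorname{artanh}s-s}{2(1-s)}.$$

The limit of $\Psi$ is strictly increasing in $\theta$, so the roots of $\Psi=1/2$ converge. The limiting equation is $(1+s)\operatorname{artanh}s=1$, that is, $(1-s)/(1+s)=\rho$. Consequently,

$$\kappa(q,0)\to2\rho\approx0.557,\qquad\kappa(q,0)/\kappa_T\to4.$$

In this limit, the partial sums need four times the degree of the optimal polynomials for the same accuracy. ■

# Summary and Conclusion

Chapter 2 showed that a weighted approximation of $e^y$ controls the optimal wealth in every market of $\mathcal C(q,\alpha)$. In an extremal market, a good $n$-moment solution conversely produces such an approximation. Chapter 3 solved the approximation problem under the constraint of concavity, and Chapter 4 compared the solution with the two sequences of Niethammer (2005).

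In an extremal market, the errors in $L^2(Q)$ are as follows:

| Utility of degree $n$ | Error |
|---|---|
| $-(1-v/n)^n$ | at least of order $1/n$ |
| partial sums | $e^{-\kappa_Tn+o(n)}$ |
| $U_n^*$ | $e^{-\kappa n+o(n)}$ |
| any $n$-moment solution | at least $e^{-\kappa n-o(n)}$ |

The exponent $\kappa$ is the worst case over the class, and individual markets can be faster. For example, if $Z$ has all positive and negative moments, Theorem 4.2.1.3 applies for all $q$ and $\alpha$, and the partial sums beat every geometric rate. We have not determined the subexponential factors or the exact exponent in $L^1(P)$. We also leave open whether one sequence of polynomials can be optimal for several pairs $(q,\alpha)$.

# Bibliography

Aggarwal, A. and Alman, J. (2022), Optimal-Degree Polynomial Approximations for Exponentials and Gaussian Kernel Density Estimation, 37th Computational Complexity Conference.

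Bender, C. and Niethammer, C. R. (2008), On q-Optimal Martingale Measures in Exponential Lévy Models, Finance and Stochastics, 12, pp. 381-410.

Csiszár, I. (1975), I-Divergence Geometry of Probability Distributions and Minimization Problems, Annals of Probability, 3, pp. 146-158.

Delbaen, F., Grandits, P., Rheinländer, T., Samperi, D., Schweizer, M., and Stricker, C. (2002), Exponential Hedging and Entropic Penalties, Mathematical Finance, 12, pp. 99-123.

Frittelli, M. (2000), The Minimal Entropy Martingale Measure and the Valuation Problem in Incomplete Markets, Mathematical Finance, 10, pp. 39-52.

Garlappi, L. and Skoulakis, G. (2011), Taylor Series Approximations to Expected Utility and Optimal Portfolio Choice, Mathematics and Financial Economics, 5, pp. 121-156.

Grandits, P. and Rheinländer, T. (2002), On the Minimal Entropy Martingale Measure, Annals of Probability, 30, pp. 1003-1038.

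Kazamaki, N. (1994), Continuous Exponential Martingales and BMO, Lecture Notes in Mathematics, 1579, Springer.

Kohlmann, M. and Niethammer, C. R. (2007), On Convergence to the Exponential Utility Problem, Stochastic Processes and their Applications, 117, pp. 1813-1834.

Lehoczky, J. P. (1977), Formulas for Stopped Diffusion Processes with Stopping Times Based on the Maximum, Annals of Probability, 5, pp. 601-607.

Loistl, O. (1976), The Erroneous Approximation of Expected Utility by Means of a Taylor's Series Expansion: Analytic and Computational Results, American Economic Review, 66, pp. 904-910.

Niethammer, C. R. (2005), Relation between $L^q$-Optimality, Exponential Control, and Entropy in Risk Management, Diplomarbeit, Universität Konstanz.

Nutz, M. (2012), Risk Aversion Asymptotics for Power Utility Maximization, Probability Theory and Related Fields, 152, pp. 703-749.

Saff, E. B. and Totik, V. (1997), Logarithmic Potentials with External Fields, Springer.

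Szegő, G. (1924), Über eine Eigenschaft der Exponentialreihe, Sitzungsberichte der Berliner Mathematischen Gesellschaft, 23, pp. 50-64.

Xing, H. (2017), Stability of the Exponential Utility Maximization Problem with Respect to Preferences, Mathematical Finance, 27, pp. 38-67.
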